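# A SHORT PROOF OF WARDROP CONVERGENCE FOR DELAY BASED ROUTING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider parallel queues in which each packet joins a route with the smallest running average of observed delays. A theorem of Borkar and Touati states that the time-averaged flows concentrate almost surely on a Wardrop equilibrium, whose delay is uniquely determined. It assumes bounded delays, a mean delay map that is bounded, cooperative and everywhere nondegenerate, and average delays that increase strictly with the flow. We give a short proof under these hypotheses by comparing the upper and lower limits of the delay estimates. No limiting differential equation is used.

**Key words** delay based routing; Wardrop equilibria; asynchronous stochastic approximation; comparison principle; M-functions

## 1 Introduction

We return to the routing scheme of Borkar and Touati [7] in order to prove their main result, Theorem 1 of that paper, by elementary means. In this scheme, which follows related work in [6], the delays observed on each route are averaged, and every packet goes where the average is least.

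The argument in [7] passes to a limiting o.d.e. through the theory of asynchronous stochastic approximation [5]. It studies this o.d.e. using Brouwer's theorem, Hirsch's almost everywhere convergence theorem [9] and a further result on monotone flows [12]. The flows are then treated through a differential inclusion. The step from Hirsch's theorem to a noisy iteration is itself delicate: see [3], [4] for general results of this kind, which impose conditions on the noise.

We replace all of this by one comparison. Let $\ell$ and $u$ be the componentwise lower and upper limits of the estimates, and let $h$ be their mean drift. An estimate that keeps oscillating must keep crossing every intermediate level in both directions, which gives $h(\ell)\le h(u)$. Under the hypotheses, this inequality forces $u\le\ell$. So the estimates converge, and a route whose limit is not minimal is eventually never chosen. Beyond compactness, the only tools are the inverse function theorem and the convergence of $L^2$-bounded martingales. We need neither densities for the delays nor any condition on how often the routes are sampled.

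The ingredients have precedents. Comparing upper and lower limits is the method of half-relaxed limits of Barles and Perthame, as used in [1]. Level crossing arguments are familiar from one-dimensional urn processes [8]. Our Lemma 1 belongs to the theory of M-functions [10], [11], and we prove it by the first contact argument customary for maximum principles. The uniqueness of Wardrop flows is classical [2]. The closest convergence proof that avoids o.d.e.s is that of Tsitsiklis [13]. His result for monotone maps assumes a unique fixed point, monotonicity in all variables and nonexpansiveness along the diagonal, none of which is among our hypotheses.

Section 2 sets up the scheme and Section 3 contains the whole proof. Section 4 comments on its scope.

## 2 The adaptation scheme

There are $M$ sources and $N$ routes. Transmissions and acknowledgements (acks) are placed on a common event-driven clock $n=0,1,2,\dots$. Inequalities between vectors are componentwise, and $\mathbf 1:=(1,\dots,1)$.

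1. *Delay estimation:* Let $\delta_j(n)$ be the indicator that a delay sample for route $j$ is recorded at time $n$. Let $\zeta_j(n)$ be that sample, or $0$ if there is none. Put $\eta_j(n):=\sum_{m=1}^n\delta_j(m)$. The running average $\gamma_j(n)$ starts at $\gamma_j(0)=0$ and obeys

$$\gamma_j(n+1)=\gamma_j(n)+a_j(n)\big(\zeta_j(n+1)-\gamma_j(n)\big),\qquad a_j(n):=\frac{\delta_j(n+1)}{\eta_j(n)+1}.\tag{1}$$

   The nonzero terms of $\{a_j(n)\}$ are $1,\frac12,\frac13,\dots$, one for each sample. Hence

$$\sum_n a_j(n)^2\le 2,\tag{2}$$

   and $\sum_n a_j(n)=\infty$ if route $j$ is sampled infinitely often. As in [7], a missing ack is recorded as a delay equal to a fixed timeout $\Delta$, so we assume:

   **(A1)** All samples lie in $[0,\Delta]$.

   In particular, $\gamma(n):=(\gamma_1(n),\dots,\gamma_N(n))\in[0,\Delta]^N$.

2. *The routing scheme:* Every source sends infinitely many packets. A packet sent at time $n$ takes a route $j$ minimizing $\gamma_j(n)$, with ties broken in any manner. Let $\lambda_{ij}(n)$ be the fraction of the packets sent by source $i$ up to time $n$ that took route $j$. If $r_i>0$ is the rate of source $i$, the time-averaged flow on route $j$ is

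$$f_j(n):=\sum_i r_i\lambda_{ij}(n).$$

   Once every source has sent a packet, $f(n)$ lies in the simplex $\Sigma:=\{f\ge0:\sum_jf_j=\sum_ir_i\}$.

## 3 Convergence analysis

Let $\{\mathcal G_n\}$ be a filtration to which all the $\delta_j(n)$ and $\zeta_j(n)$ are adapted, such as the one generated by the acks. The modelling assumptions are as follows.

**(A2)** There is a bounded, continuously differentiable $F:\mathbb R^N\to\mathbb R^N$ such that for all $j$ and $n$,

$$E\big[\delta_j(n+1)\big(\zeta_j(n+1)-F_j(\gamma(n))\big)\,\big|\,\mathcal G_n\big]=0,\tag{3}$$

and $\partial F_j/\partial x_k\ge0$ whenever $k\ne j$.

**(A3)** $DF(x)-I$ is invertible for every $x\in\mathbb R^N$.

**Remark** Equation (3) says that a sample arriving on route $j$ has conditional mean $F_j(\gamma(n))$. It is the martingale difference property used in [7]. The boundedness of $F$ is also taken from [7], where it appears in the proof of Lemma 1 as a consequence of bounded delays. In three respects we ask for less than [7]. There the delays have positive densities, the off-diagonal derivatives are strictly positive, and (A3) serves to exclude the whole imaginary axis from the spectrum of $DF(x)-I$, whereas we exclude only $0$.

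Put $h(x):=F(x)-x$. The sign condition in (A2) gives

$$x\le x'\ \text{ and }\ x_j=x'_j\quad\Longrightarrow\quad h_j(x)\le h_j(x').\tag{4}$$

We assume (A1)–(A3) throughout this section.

**Lemma 1** If $\ell,u\in\mathbb R^N$ and $h(\ell)\le h(u)$, then $u\le\ell$. In particular, $F$ has at most one fixed point.

**Proof** Suppose not. Then $\ell$ belongs to the open set $U:=\{x: x_j<u_j\text{ for some }j\}$. By (A3) and the inverse function theorem, $h(U)$ is open. So

$$T:=\{t\ge0:\ h(\ell)-t\mathbf 1\in h(U)\}$$

is relatively open in $[0,\infty)$, and it contains $0$.

If $x\in U$, $t\ge0$ and $h(x)=h(\ell)-t\mathbf 1$, then $x=F(x)-h(\ell)+t\mathbf 1$. Since $F$ is bounded and $x_j<u_j$ for some $j$, this identity gives a uniform bound on $t$, and then on $x$. Thus $\tau:=\sup T$ is finite. By openness, $\tau>0$ and $\tau\notin T$.

Let $t\to\tau$ within $T$ and take a limit point $x$ of the corresponding points of $U$. Then $x\in\overline U$ and $h(x)=h(\ell)-\tau\mathbf 1$. Since $\tau\notin T$, we have $x\notin U$. Hence $x\ge u$, with $x_j=u_j$ for some $j$. By (4),

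$$h_j(u)\le h_j(x)=h_j(\ell)-\tau<h_j(\ell),$$

a contradiction. For the last claim, apply the first to two zeros of $h$, in both orders. $\square$

**Lemma 2** Almost surely, $\gamma(n)$ converges to a limit $\gamma(\infty)$, and $h_j(\gamma(\infty))=0$ for every route $j$ that is sampled infinitely often.

**Proof** We first remove the noise in the standard way. Let

$$w_j(n):=a_j(n)\big(\zeta_j(n+1)-F_j(\gamma(n))\big).$$

These are martingale differences by (3), because $\eta_j(n)$ is $\mathcal G_n$-measurable. Also $|w_j(n)|\le Ca_j(n)$ for a constant $C$. By (2), their partial sums are bounded in $L^2$, so $\sum_nw_j(n)$ converges a.s. Fix a sample path on which this holds for all $j$, and set $y_j(n):=\gamma_j(n)+\sum_{m\ge n}w_j(m)$. Then by (1) and (2),

$$y_j(n)-\gamma_j(n)\to0,\qquad y_j(n+1)-y_j(n)=a_j(n)\,h_j(\gamma(n))\to0.\tag{5}$$

Let $\ell_j:=\liminf_n\gamma_j(n)$ and $u_j:=\limsup_n\gamma_j(n)$, so that $\ell\le u$. By Lemma 1, convergence follows once we show that $h_j(\ell)\le h_j(u)$ for each $j$. If $\ell_j=u_j$, this is (4).

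Otherwise take any $c\in(\ell_j,u_j)$. There are infinitely many $n$ with

$$y_j(n)\le c<y_j(n+1).$$

By (5), $h_j(\gamma(n))>0$ at these times, and $\gamma_j(n)\to c$ along them. A limit point $x$ of $\gamma(n)$ along these times therefore satisfies $x\le u$, $x_j=c$ and $h_j(x)\ge0$. By (4),

$$h_j(u_1,\dots,u_{j-1},c,u_{j+1},\dots,u_N)\ge0.$$

Letting $c\uparrow u_j$ gives $h_j(u)\ge0$. In the same way, the downward crossings of $c$ yield a point $x\ge\ell$ with $x_j=c$ and $h_j(x)\le0$. Using (4) and letting $c\downarrow\ell_j$ gives $h_j(\ell)\le0$. Thus $h_j(\ell)\le h_j(u)$, and $\gamma(n)$ converges.

By (5), the series $\sum_na_j(n)h_j(\gamma(n))$ then converges too. If $\sum_na_j(n)=\infty$, this forces $h_j(\gamma(\infty))=0$. $\square$

Write $D:=\min_k\gamma_k(\infty)$ for the least long-run average delay.

**Lemma 3** Almost surely, $\lambda_{ij}(n)\to0$ for every source $i$ and every route $j$ with $\gamma_j(\infty)>D$.

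**Proof** Choose $k$ with $\gamma_k(\infty)=D$. For all large $n$ we have $\gamma_j(n)>\gamma_k(n)$, so only finitely many packets take route $j$. $\square$

The last assumption ties delays to flows. It is stated in words in [7], and we need it only in the limit.

**(A4)** There are nonrandom, continuous, strictly increasing functions $d_1,\dots,d_N$ that give the long-run average delays in terms of the flows. That is, almost surely, $\gamma_j(\infty)=d_j(f_j)$ for every $j$ and every limit point $f$ of $\{f(n)\}$.

A flow $f\in\Sigma$ is a *Wardrop equilibrium* if $f_j>0$ implies $d_j(f_j)\le d_k(f_k)$ for all $k$.

**Theorem 1** Assume (A1)–(A3).

(i) Almost surely, the average delays converge, and every limit point of $\{\lambda_{ij}(n)\}$ is supported on routes whose limiting average delay equals the minimum $D$.

(ii) If (A4) also holds, there is exactly one Wardrop equilibrium $f^*$. Almost surely, $f(n)\to f^*$ and $D$ equals the nonrandom number $\min_kd_k(f_k^*)$.

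**Proof** Part (i) follows from Lemmas 2 and 3. Under (A4), it shows that almost surely every limit point of $\{f(n)\}$ is a Wardrop equilibrium. Limit points exist because $\Sigma$ is compact.

Suppose that $f\neq g$ are two Wardrop equilibria. Their totals agree, so $f_j>g_j$ and $f_k<g_k$ for some $j,k$. Then $f_j>0$ and $g_k>0$, whence

$$d_j(f_j)\le d_k(f_k)<d_k(g_k)\le d_j(g_j)<d_j(f_j),$$

which is impossible. So there is a single equilibrium $f^*$, and $f(n)\to f^*$ a.s. By (A4), $D=\min_kd_k(f_k^*)$. $\square$

## 4 Concluding remarks

The following observations are not needed for Theorem 1.

*When every route is sampled infinitely often.* The limiting o.d.e. of [7] moves all coordinates at the same rate, which presupposes that every route keeps being sampled. On that event, Lemmas 1 and 2 show that $\gamma(\infty)$ is a.s. the unique fixed point of $F$. The delay $D$ is then uniquely determined even without (A4).

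If the off-diagonal derivatives are strictly positive, as in [7], this fixed point $x$ is also linearly stable. Indeed, by the Perron–Frobenius theorem, the eigenvalue $\mu$ of $Dh(x)$ with the largest real part is real and has a strictly positive eigenvector $v$. If $\mu>0$, then $h(x)\le h(x+\epsilon v)$ for small $\epsilon>0$, contrary to Lemma 1. Since (A3) excludes $\mu=0$, we get $\mu<0$. On this event we thus recover Lemma 2′ of [7] without its additional condition on the noise.

*When some route is not.* The routing rule does not itself ensure continued sampling. A route with $\gamma_j(\infty)>D$ receives finitely many packets, so its estimate freezes unless probes or other traffic supply samples. Theorem 1 allows either possibility, but (A4) is a strong requirement for a frozen estimate.

Suppose instead that every packet eventually yields a sample, and that the identity in (A4) is assumed only on the random set $S$ of routes sampled infinitely often. Then the routes outside $S$ carry no flow in the limit. The proof of Theorem 1, restricted to $S$, shows that $f(n)$ converges a.s. to the unique Wardrop equilibrium of the network formed by the routes in $S$.

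*Instantaneous behaviour.* Theorem 1 concerns time averages. It is compatible with the oscillations of instantaneous route choices discussed in [7], about which we make no claim.
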